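# Scheduling Under Uncertainty with Poisson Arrivals: Polylogarithmic Competitive Ratios for Flow Time on Unrelated Machines

Claude

*Autonomous unpublished manuscript*

This paper studies multiprocessor scheduling under uncertainty when jobs arrive over time. Jobs of finitely many types arrive as Poisson processes with known rates, and must be run preemptively on $m$ unrelated machines. The size of a job is either known on arrival, or is exponential or geometric because processing can fail. The goal is to minimize the expected total flow time.

With adversarial arrivals, no online algorithm for unrelated machines has a bounded competitive ratio, and the usual remedy is to give the algorithm faster machines. We show that Poisson arrivals need no extra speed. Let $n$ be the expected number of jobs, let mean sizes lie in $[1,P]$, and put $N=2nmP$. We give an online algorithm whose expected total flow time is $O(\log^4 N\log 2P)$ times that of the best schedule that knows all arrivals in advance and runs each job on one machine at a time. The bound holds at every load, has no additive term, and does not depend on the number of types. It follows from a general theorem: under Poisson arrivals, an online dispatcher can match the backlog of any offline dispatcher, on all resources simultaneously, up to polylogarithmic multiplicative and additive losses.

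## 1 Introduction

In *multiprocessor scheduling under uncertainty* (SUU) [19], a job $j$ that runs on machine $i$ for one step fails with probability $q_{ij}$. For a single batch of $n$ independent jobs, Crutchfield, Dzunic, Fineman, Karger and Scott [10] approximate the expected makespan within $O(\log\log\min\{m,n\})$, improving on Lin and Rajaraman [18]. They treat failures as hidden job sizes. They then show that solving a linear program in rounds is competitive with an offline schedule that knows those sizes.

The systems behind this model, such as volunteer grids and clusters, receive a stream of jobs. The natural measure there is *flow time*, the time from a job's arrival to its completion. We ask whether an online schedule can still compete with one that knows the future.

Techniques for makespan do not answer this question, because they give up a constant factor of machine speed. Near capacity, losing even one percent of the speed makes queues grow without bound. An online schedule must match the offline throughput almost exactly, and must also hold its backlog in the right jobs on the right machines.

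### Related work

Garg and Kumar [11] proved that total flow time has no bounded competitive ratio on unrelated machines. With speed $1+\varepsilon$, constant ratios are possible for known sizes [9, 3] and for hidden sizes [14]. A recent extension covers other rate polytopes [15]. For maximum flow time, the ratio is $\Omega(m)$ without extra speed [2]. Offline, Bansal and Kulkarni [6] approximate total flow time within $O(\log n\log P)$, and Bansal, Rohwedder and Svensson [7] connect this rounding problem to discrepancy. Guarantees for stochastic jobs arriving online at unrelated machines are known for completion time [12], an objective that tolerates a loss of speed.

Queueing theory studies our setting as a parallel-server system. Its optimality results typically fix the system, let the load tend to one, and assume a single pooled bottleneck [8, 20]. See [23] for recent work on size-based policies and [4] for numerical methods. We know of no earlier polylogarithmic competitive ratio for flow time on unrelated machines at unit speed under stochastic arrivals.

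We borrow several ideas. Bounding flow time by the backlogs of size classes follows [11, 6]. Guiding online choices by simulated offline solutions comes from stochastic matching [21], and periodic re-solving appears in [13, 10]. Our rounding step adapts the self-balancing walk of Alweiss, Liu and Sawhney [1]. Inequality (3) is a form of Talagrand's level-one inequality [22].

### Our results

| Problem | Earlier work, arbitrary arrivals | This work, Poisson arrivals, speed 1 |
|---|---|---|
| Total flow time, known sizes | unbounded at speed 1 [11]; $O(1/\varepsilon)$ at speed $1+\varepsilon$ [3] | $O(\log^4N\log 2P)$ |
| Total flow time, hidden sizes, offline optimum knows them | $O(1/\varepsilon^2)$ at speed $1+\varepsilon$ [14] | $O(\log^5N\log 2P)$ for exponential sizes |
| Maximum flow time, known sizes, no migration | $\Omega(m)$ at speed 1 [2] | $O(\log^4 N)$ |

*Table 1: Competitive ratios. Ours are ratios of expectations and assume known arrival rates.*

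Our main result is Theorem 8. It gives the ratio $O(\log^4N\log 2P)$ for known sizes, for exponential sizes, and for the unit steps of SUU. The benchmark knows every arrival and may migrate jobs, but does not know the outcomes of future steps. The algorithm sends each job to a machine on arrival and never moves it. For exponential sizes, one more logarithm covers a benchmark that also knows the sizes.

SUU lets several machines work on one job at once. Our bound holds against such schedules too, provided they are charged for machine time as well as flow time.

In continuous time, for a system that runs forever at load $\rho<1$, the same bounds hold for mean flow time with $N$ replaced by $2mP/(1-\rho)$ (Theorem 9).

All of these results come from Theorem 4, which converts an offline dispatching rule into an online one. The main step shows that the *average* behavior of the offline rule already certifies enough flexibility to absorb the fluctuations of the input, on every time scale. The online rule uses that flexibility after it has seen each fluctuation.

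### Paper organization

Section 2 defines the problem and reformulates it as dispatching. Section 3 proves the conversion theorem, and Section 4 applies it to total flow time. Appendices A and B treat the steady state and maximum flow time. Appendix C contains two routine proofs.

## 2 Preliminaries

This section defines the problem and its benchmarks, and then reduces the problem to controlling backlogs.

### The problem

There are $m$ machines and a finite set $\mathcal J$ of types. Jobs of type $j$ arrive during $[0,T]$ as a Poisson process of rate $\lambda_j$, independently of the other types. Let $\lambda=\sum_j\lambda_j$ and $n=\lambda T$, and assume $n\ge1$. Type $j$ has mean size $p_{ij}\in[1,P]\cup\{\infty\}$ on machine $i$, which is finite for some $i$. All these parameters are given. A job $J$ reveals its type at its arrival time $r_J$, and we write $p_{iJ}$ for its mean sizes.

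We consider three models of processing.

* **Known sizes.** Machine $i$ completes a $1/p_{iJ}$ fraction of $J$ per unit of time.
* **Exponential sizes.** Progress is the same, but $J$ needs a total of $X_J$. The $X_J$ are hidden independent exponentials of mean 1.
* **Unit steps.** Machines work in steps that start at integer times. Each step of $i$ on $J$ fails independently with probability $q_{iJ}=1-1/p_{iJ}$.

In the first two models a machine may divide its time among jobs.

### Schedules

An *online* schedule knows only the past. A *prescient* schedule also knows all arrival times and types. With known sizes, a prescient schedule is simply an offline schedule. We use three benchmarks, all of which may preempt and migrate.

* $\mathrm{OPT}$ is the least expected total flow time of a prescient schedule that runs each job on one machine at a time.
* $\mathrm{OPT}^+$ is the least expected sum of total flow time and total machine time, over prescient schedules that may run a job on several machines at once. Clearly $\mathrm{OPT}^+\le2\,\mathrm{OPT}$.
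* For exponential sizes, $\mathrm{OFF}$ is defined like $\mathrm{OPT}$, except that the schedule also knows every $X_J$.

A *fractional schedule* for a fixed arrival sequence consists of rates $f_{iJ}(t)\ge0$ for $t\ge r_J$, with $\sum_i\int f_{iJ}=1$ and $\sum_Jp_{iJ}f_{iJ}(t)\le1$. Its cost is
$$\sum_{i,J}\int (t-r_J+p_{iJ})\,f_{iJ}(t)\,dt .$$
Let $\mathrm{FRAC}$ be the expected minimum cost. The next lemma, proved in Appendix C, lets us compare with $\mathrm{FRAC}$ from now on.

**Lemma 1.** *In all three models, $n\le\mathrm{FRAC}\le\mathrm{OPT}^+$. For exponential sizes, $\mathrm{FRAC}=O(\log N)\cdot\mathrm{OFF}$.*

### Problem reformulation

A *dispatching instance* has the same arrivals and $d$ resources. Resource $a$ drains at rate $c_a>0$. Each type $j$ has at most $m$ options, and option $i$ has a load vector $v_{ij}\in\mathbb R^d_{\ge0}$ with $\|v_{ij}\|_1\le2$.

A *teacher* is a measurable rule that sees the whole arrival sequence and splits each job fractionally among its options. Its *backlog* on resource $a$ is
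$$Q_a(t)=\sup_{0\le s\le t}\big(\text{load put on $a$ by the jobs arriving in }[s,t]\;-\;c_a(t-s)\big).$$
Its mean backlog is $\bar q_a=\frac1T\int_0^T\mathrm E\,Q_a(t)\,dt$.

For scheduling, the options of type $j$ are the machines with $p_{ij}<\infty$. The *class* of type $j$ on machine $i$ is $\lceil\log_2p_{ij}\rceil$. The resources are the pairs $(i,k)$ with $0\le k\le\kappa=\lceil\log_2P\rceil$, and $c_{(i,k)}=2^{-k}$. The vector $v_{ij}$ has entry $p_{ij}2^{-k}$ at $(i,k)$ whenever $2^k\ge p_{ij}$, and is zero elsewhere. Thus $\|v_{ij}\|_1\le2$, and $2^kQ_{(i,k)}$ is the backlog of work of class at most $k$ on machine $i$. In particular,
$$2^{k'}\bar q_{(i,k')}\le2^k\bar q_{(i,k)}\qquad\text{for }k'\le k.\tag{1}$$

If the teacher sends a fraction $\sigma_{iJ}$ of job $J$ to machine $i$, put
$$\Psi=\sum_a\int_0^\infty Q_a(t)\,dt+\sum_{i,J}\sigma_{iJ}\,p_{iJ}.$$

**Lemma 2.** *There is a polynomial-time teacher with $\mathrm E\,\Psi\le4\,\mathrm{FRAC}$.*

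*Proof.* Given a fractional schedule, set $\sigma_{iJ}=\int f_{iJ}$. Machine $i$ does at most $t-s$ work during $[s,t]$. Hence $2^kQ_{(i,k)}(t)$ is at most the work of class at most $k$ that has arrived by time $t$ and that $i$ performs after $t$. Since $\|v_{ij}\|_1\le2$,
$$\sum_aQ_a(t)\le2\sum_{J:\,r_J\le t}\sum_i\int_t^\infty f_{iJ}.$$
Integrating over $t$ shows that $\Psi$ is at most twice the cost of the fractional schedule.

Each $Q_a(t)$ is a supremum of affine functions of $\sigma$, so $\Psi$ is convex. Its value and a subgradient are computed by one pass over the arrivals, and it is at least the number of jobs. The ellipsoid method therefore minimizes it within a factor of 2 in polynomial time. ∎

An *online rule* gives each job a single option on arrival. Let $\pi_{ij}(t)$ be the probability, given the past, that it would give option $i$ to a type-$j$ job arriving at time $t$.

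To accommodate random sizes, we let a real *multiplier* $Y$ be revealed just after each choice. The job then adds load $Yv_{ij}$. We assume that, given the past and the choice,
$$\mathrm E\,Y=1\qquad\text{and}\qquad\mathrm E\,e^{|Y|/4}\le10.\tag{2}$$
The teacher's loads carry no multipliers.

### Probabilistic tools

Throughout, $L\ge\ln(nmd)$ is a parameter that exceeds a large absolute constant, and $\delta=e^{-5L}$. *With high probability* means with probability at least $1-\delta$. All hidden constants are absolute. The following Bernstein inequality is proved in Appendix C.

**Lemma 3.** *Let $\phi(t,j,i)$ be deterministic with $|\phi|\le\beta$, and let $t^*\le T$ be a stopping time. Suppose that $\int_0^{t^*}\sum_{j,i}\lambda_j\pi_{ij}\phi^2\,dt\le V$ always holds. Then with high probability*
$$\Big|\sum_{\text{jobs arriving by }t^*}Y\phi-\int_0^{t^*}\sum_{j,i}\lambda_j\pi_{ij}\phi\,dt\Big|=O\big(\sqrt{VL}+\beta L\big).$$
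*Also, in a fixed interval of length at most $1/\lambda$, the sum of $|Y|$ is $O(L)$ with high probability.*

We also use the Mecke formula [17, Theorem 4.1]. If $\omega$ is the Poisson set of (time, type) pairs and $\phi$ is nonnegative or integrable, then
$$\mathrm E\sum_{(t,j)\in\omega}\phi(t,j,\omega)=\sum_j\lambda_j\int_0^T\mathrm E\,\phi\big(t,j,\omega\cup\{(t,j)\}\big)\,dt .$$

## 3 Imitating an Offline Teacher

This section describes an online rule, called IMITATE, and proves the following guarantee.

**Theorem 4.** *For every dispatching instance and every teacher, there is an online rule with the following properties, for all multipliers that satisfy (2). The rule computes numbers $q_a$ and $B_a=\lceil C_0L^4q_a\rceil$ before time 0, where $C_0\ge1$ is an absolute constant.*

1. *With probability at least $1-e^{-L}$, every resource $a$ has $\bar q_a+1\le q_a\le\bar q_a+2$, and receives load at most $c_a|I|+B_a$ in every interval $I\subseteq[0,T]$.*
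2. *The expected number of type-$j$ jobs given option $i$ is at most four times the teacher's expected fractional number.*

*The expected running time and the number of calls to the teacher are polynomial in $n$, $L$ and the input length.*

Arithmetic on arrival times is counted at unit cost.

We first record the teacher's average behavior as a plan. We then show that the noise in any one block of time can be nearly cancelled by a small adjustment of the plan. Finally, we combine the adjustments from all time scales and round them online.

### The plan

Let $H=T/2$. Place a *window* of length $H$ uniformly at random inside $[0,T]$, and choose a uniform time $t$ in the window. The density of $t$ is at most $2/T$. Independently draw a Poisson sample $\omega$.

Let $\sigma_{ij}$ be the fraction that the teacher gives to option $i$ of the job $(t,j)$, on input $\omega\cup\{(t,j)\}$. Put $\bar x_{ij}=\mathrm E\,\sigma_{ij}$. By the Mecke formula, $\lambda_jT\bar x_{ij}$ is at most twice the teacher's expected number of type-$j$ jobs with option $i$.

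IMITATE estimates $\bar x_{ij}$ by a sample mean $x_{ij}$, so that $\mathrm E\,x_{ij}=\bar x_{ij}$ and $\sum_ix_{ij}=1$. It estimates $\bar q_a+\frac32$ by a median of means $q_a$. Call the plan *accurate* if, for all indices,
$$|x_{ij}-\bar x_{ij}|\le\eta:=\frac1{nmd}\qquad\text{and}\qquad\bar q_a+1\le q_a\le\bar q_a+2 .$$
A backlog is at most twice the number of jobs, so its $L^2$ norm is at most $4n$. Polynomially many samples therefore make the plan accurate with probability $1-e^{-2L}$. We condition on an accurate plan until the proof of Theorem 4.

Define
$$v_j=\sum_ix_{ij}v_{ij},\qquad b_{ij}=v_{ij}-v_j,\qquad\mu=\sum_j\lambda_jv_j,\qquad\iota_a=c_a-\mu_a+\frac{3q_a}H .$$
Then $\sum_ix_{ij}b_{ij}=0$ and $\|b_{ij}\|_1\le4$. Define $\bar v_j$ and $\bar\mu$ in the same way from $\bar x$.

The number $\iota_a$ bounds the teacher's rate of unused capacity. Let $\mathrm{Idle}_a(I)$ be $c_a$ times the amount of time in $I$ during which $Q_a=0$. Let $\bar\iota_a=\mathrm E\,\mathrm{Idle}_a(\text{window})/H$. For $I=(s,s']$ we have the *balance equation*
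$$\mathrm{load}_a(I)+\mathrm{Idle}_a(I)-c_a|I|=Q_a(s')-Q_a(s).$$
Applied to the window, it gives $\bar\iota_a\le c_a-\bar\mu_a+2\bar q_a/H$. Accuracy gives $|\mu_a-\bar\mu_a|\le1/H$. Hence $\iota_a\ge\bar\iota_a+2/H$.

An *adjustment* is a pair $\alpha=(u,y)$, with one number $u_{ij}$ for each option and one number $y_a$ for each resource. Its *size* is the least $s$ such that all $|u_{ij}|\le sx_{ij}$ and all $|y_a|\le s\iota_a$. Its *effect* is
$$z(\alpha)=\sum_{j,i}\lambda_ju_{ij}b_{ij}+y .$$
Here $u$ changes the routing of jobs, and $y$ changes the amount of unused capacity.

### Cancelling the noise of one block

Halve $[0,T]$ repeatedly until the pieces have length at most $1/\lambda$. Call all the resulting dyadic intervals *blocks*, and call the shortest ones *leaves*. There are fewer than $4n$ blocks, on $K=O(L)$ levels, and each has length at least $T/(2n)$. The *noise* of an interval $I$ is
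$$\xi(I)=\sum_{\text{jobs arriving in }I}Yv_j\;-\;|I|\,\mu ,$$
where $j$ is the type of the job.

The next lemma is the main step. The teacher may use the future in any way, since the proof uses only the balance equation and the nonnegativity of the teacher's variables.

**Lemma 5.** *Fix a block $I$ and any online rule. With probability $1-O(nmd\,\delta)$, there is an adjustment $\alpha$ of size at most $1/(8K)$ such that*
$$\big|\xi_a(I)-|I|\,z_a(\alpha)\big|\le C_1L^3q_a\qquad\text{for every }a,$$
*where $C_1$ is an absolute constant.*

*Proof.* We correlate the teacher with the noise of a shorter interval, derive a matrix identity, and apply that identity to $\xi(I)$.

*Normalizing the noise.* Let $S\ge2$ be a power of two, fixed below, with $S=O(L^4)$ and hence $S\le e^L$. Put $\tau=|I|/S$, which divides $H$. Let $\Gamma=\sum_j\lambda_jv_jv_j^\top$. Let $\Pi$ be the orthogonal projection onto the eigenspaces of $\tau\Gamma$ with eigenvalue at least $L$. Let $W$ equal $(\tau\Gamma)^{-1/2}$ on the range of $\Pi$ and zero on its kernel. Then
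$$\tau\Gamma W^2=\Pi\qquad\text{and}\qquad\|Wv_j\|_2\le2/\sqrt L .$$

Return to the teacher's sample $\omega$. Cut the random window into pieces of length $\tau$, and let $I^\circ=(s,s']$ be a uniformly chosen piece. A uniform time in $I^\circ$ has the same law as the time $t$ in the plan, so we take $t$ to be such a time. Also $\mathrm E\,\mathrm{Idle}_a(I^\circ)=\tau\bar\iota_a$. Both $s$ and $s'$ have density at most $2/T$, so $\mathrm E\,Q_a(s)$ and $\mathrm E\,Q_a(s')$ are at most $2\bar q_a$. Put
$$g=W\Big(\sum_{(t',j)\in\omega,\ t'\in I^\circ}v_j\;-\;\tau\mu\Big).$$

*Bounding correlations.* We claim that every nonnegative random variable $F$ satisfies
$$\|\mathrm E[Fg]\|_2\le O(\sqrt L)\,\mathrm E F+\delta\sqrt{\mathrm EF^2}.\tag{3}$$
Fix a unit vector $\theta$. Given $I^\circ$, the variable $Z=\langle\theta,g\rangle$ is a centered compound Poisson variable with variance at most 1 and jumps at most $2/\sqrt L\le 1$. Thus $\mathrm EZ^4\le4$. By Lemma 3, with $Y=1$ and a constant multiple of $L$, we have $|Z|=O(\sqrt L)$ outside an event of probability $\delta^4/4$. By Hölder's inequality, that event contributes at most $\delta\sqrt{\mathrm EF^2}$ to $\mathrm E[FZ]$. This proves (3).

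Define the vectors
$$h_{ij}=\mathrm E[\sigma_{ij}\,g],\qquad h_a=\tfrac1\tau\mathrm E[\mathrm{Idle}_a(I^\circ)\,g],\qquad\chi_a=\mathrm E[(Q_a(s')-Q_a(s))\,g].$$
Applying (3) gives
$$\|h_{ij}\|_2\le O(\sqrt L)\,\bar x_{ij}+\delta,\qquad\|h_a\|_2\le O(\sqrt L)\,\iota_a,\qquad\|\chi_a\|_2\le O(\sqrt L)\,q_a.\tag{4}$$
For the third bound, treat the two backlogs separately and use $4n\delta\le1$. For the second, the capacity used in $I^\circ$ is at most the total load of the sample, so $\mathrm{Idle}_a(I^\circ)\le c_a\tau\le\tau\bar\iota_a+2n$. The last term of (3) therefore adds at most $\delta\bar\iota_a+2n\delta/\tau$ to $\|h_a\|_2$. This is $O(\iota_a)$, because $2n\delta/\tau\le4n^2S\delta/T\le1/H$. Finally, $\|h_{ij}\|_2\le1$ by Cauchy–Schwarz.

*The identity.* Inserting a type-$j$ job into $I^\circ$ adds $Wv_j$ to $g$. The Mecke formula therefore gives
$$\mathrm E[\mathrm{load}(I^\circ)\,g^\top]=\tau\sum_{j,i}\lambda_jv_{ij}\,\mathrm E\big[\sigma_{ij}(g+Wv_j)^\top\big]=\tau\sum_{j,i}\lambda_jb_{ij}h_{ij}^\top+\tau\sum_j\lambda_j\bar v_j(Wv_j)^\top .$$
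We could replace $v_{ij}$ by $b_{ij}$ in the first sum because $\sum_ih_{ij}=\mathrm Eg=0$.

Multiply the balance equation for $I^\circ$ by $g^\top$ and take expectations. With $e_a$ denoting the standard basis vectors, we obtain
$$\tau\Gamma W=-\tau\sum_{j,i}\lambda_jb_{ij}h_{ij}^\top-\tau\sum_ae_ah_a^\top+\sum_ae_a\chi_a^\top+\tau\sum_j\lambda_j(v_j-\bar v_j)(Wv_j)^\top.\tag{5}$$
This is an identity between deterministic matrices.

*Applying the identity.* Let $\zeta=W\xi(I)$, which comes from the online run. Define
$$u_{ij}=-\langle h_{ij},\zeta\rangle/S,\qquad y_a=-\langle h_a,\zeta\rangle/S .$$
Multiplying (5) by $\zeta$ gives
$$\xi(I)-|I|\,z(u,y)=(1-\Pi)\,\xi(I)+\sum_a\langle\chi_a,\zeta\rangle e_a+\tau\sum_j\lambda_j\langle Wv_j,\zeta\rangle(v_j-\bar v_j).\tag{6}$$

For a fixed unit vector $\theta$, Lemma 3 with $V=S$ and $\beta=2/\sqrt L$ gives $|\langle\theta,\zeta\rangle|=O(\sqrt{SL})$ with high probability. With $V=SL$ and $\beta=2$, it bounds each coordinate of $(1-\Pi)\xi(I)$ by $O(L\sqrt S)$. So, except with probability $O(d\delta)$, these coordinate bounds hold and, for all $a$,
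$$\|\zeta\|_2=O(\sqrt{dSL}),\qquad|y_a|=O(L/\sqrt S)\,\iota_a,\qquad|\langle\chi_a,\zeta\rangle|=O(L\sqrt S)\,q_a .$$
The last term of (6) then has norm at most $n\cdot2m\eta\cdot\|\zeta\|_2=O(L\sqrt S)$.

Call a pair $(i,j)$ *rare* if $\bar x_{ij}<2\eta$. Any other pair has $x_{ij}\ge\bar x_{ij}/2\ge\delta$. By (4), it satisfies $|u_{ij}|=O(L/\sqrt S)\,x_{ij}$ with high probability. None of the hidden constants depends on $S$. We can therefore fix $S=\Theta(K^2L^2)$ so that both factors $O(L/\sqrt S)$ are at most $1/(8K)$.

Now reset $u_{ij}$ to zero for every rare pair, and for every other pair with $|u_{ij}|>x_{ij}/(8K)$. The resulting adjustment has size at most $1/(8K)$. Resetting one pair changes the left side of (6) by at most $4\tau\lambda_j\|h_{ij}\|_2\|\zeta\|_2$ in each coordinate.

* The rare pairs contribute $O(nm\eta\sqrt L)\,\|\zeta\|_2=O(L\sqrt S)$ in total.
* Over the other reset pairs, $\sum\tau\lambda_j$ has expectation at most $nm\delta$. It is therefore at most $1/d$, except with probability $nmd\,\delta$. Since $\|h_{ij}\|_2\le1$, these pairs then also contribute $O(L\sqrt S)$.

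The total error in coordinate $a$ is $O(L\sqrt S)\,q_a=O(L^3)\,q_a$. ∎

### Combining all time scales

When a block $I$ that is not a leaf ends, IMITATE finds an adjustment $\alpha(I)$ as in Lemma 5 by linear programming. For a leaf it sets $\alpha(I)=0$. Call $r(I)=\xi(I)-|I|\,z(\alpha(I))$ the *residual* of $I$.

If $I$ has halves $I'$ and $I''$, its *correction* is
$$\tfrac12\big(\alpha(I')+\alpha(I'')\big)-\alpha(I).$$
The correction is in force for the $|I|$ units of time that follow $I$. Let $\alpha(t)=(u(t),y(t))$ be the sum of the corrections in force at time $t$. There is at most one from each level, so $\alpha(t)$ has size at most $1/4$.

Corrections always come late. The next lemma shows that the delay costs only a few residuals per level.

**Lemma 6.** *Suppose that every linear program is feasible, and that the sum of $|Y|$ in every leaf is $O(L)$. Then for all $t\le T$, the vector*
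$$D(t)=\xi((0,t])+\int_0^tz(\alpha(s))\,ds$$
*satisfies $|D_a(t)|=O(L^4q_a)$ for every $a$.*

*Proof.* Every residual is $O(L^3q_a)$ in coordinate $a$, including those of the leaves. Over its whole period, the correction of $I$ contributes
$$|I'|z(\alpha(I'))+|I''|z(\alpha(I''))-|I|z(\alpha(I))=r(I)-r(I')-r(I'')\tag{7}$$
to the integral. The equality holds because $\xi(I)=\xi(I')+\xi(I'')$.

Suppose first that the corrections of all blocks ending by time $t$ had been applied in full. The left sides of (7) would telescope to $-\sum|I|z(\alpha(I))$, summed over the maximal such blocks. There are at most $K$ maximal blocks, and they cover $(0,t]$ except for part of one leaf. So $D(t)$ would be a sum of at most $K$ residuals and a term $O(L)$.

In fact, at most one correction per level is incomplete. By (7), its missing part is a fraction of a signed sum of three residuals. ∎

### Choosing the options

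Choosing independently with the adjusted probabilities would add a random walk to the loads. IMITATE suppresses this walk by tracking the rounding error
$$w(t)=\sum_{\text{jobs arriving by }t}Yb_{ij}-\int_0^t\sum_{j,i}\lambda_ju_{ij}(s)\,b_{ij}\,ds ,$$
where $(i,j)$ in the first sum is the option and type of the job.

Let $\Lambda=C_2L$ for a large constant $C_2$. A type-$j$ job arriving at time $t$ gets option $i$ with probability
$$\pi_{ij}(t)=x_{ij}+u_{ij}(t)-x_{ij}\sum_{i'}u_{i'j}(t)-x_{ij}\frac{\langle w(t^-),b_{ij}\rangle}\Lambda .\tag{8}$$
These numbers sum to 1 over $i$. While $\|w\|_\infty\le\Lambda/8$, they lie in $[0,2x_{ij}]$.

If $\|w\|_\infty$ reaches $\Lambda/8$, or a linear program is infeasible, IMITATE *aborts* and uses $\pi_{ij}=x_{ij}$ from then on.

*Proof of Theorem 4.* Whether or not the plan is accurate, $\pi_{ij}\le2x_{ij}$. The expected number of type-$j$ jobs given option $i$ is thus at most $2\lambda_jT\bar x_{ij}$. This proves part 2.

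For part 1, assume an accurate plan, and let $G=\sum_{j,i}\lambda_jx_{ij}b_{ij}b_{ij}^\top$. Until the rule aborts, (8) gives
$$dw=-\frac{Gw}\Lambda\,dt+dM,$$
where $M$ is the compensated sum of the vectors $Yb_{ij}$. Hence $w(t)=\int_0^te^{-G(t-s)/\Lambda}\,dM(s)$.

Fix $t$ and $a$. Apply Lemma 3 to $\phi(s,j,i)=e_a^\top e^{-G(t-s)/\Lambda}b_{ij}$, stopped at the earlier of $t$ and the abort time. We may take $\beta=4$ and $V=\Lambda$, because $G$ is positive semidefinite and
$$2\int_0^\infty e_a^\top e^{-Gs/\Lambda}\,G\,e^{-Gs/\Lambda}e_a\,ds\le\Lambda .$$
So with high probability, $|w_a(t)|=O(\sqrt{\Lambda L}+L)$ unless the rule aborted before $t$.

Take a union bound over all resources and leaf endpoints. Include Lemma 5 for all blocks, the bound on $\sum|Y|$ for all leaves, and the accuracy of the plan. The total failure probability is at most $e^{-2L}+O(n^2md\,\delta)\le e^{-L}$.

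Suppose that none of these failures occurs. Within one leaf, $w$ changes by $O(L)$. Thus $\|w\|_\infty=O(\sqrt{\Lambda L}+L)$ up to and including the abort time. For large $C_2$ this is less than $\Lambda/8$, so the rule never aborts.

By the definitions of $\xi$, $w$ and $D$, the load received during $(0,t]$ is exactly
$$D(t)+w(t)+t\mu-\int_0^ty(s)\,ds .$$
By Lemma 6 and $|y_a|\le\iota_a$, the load on $a$ in any interval $I$ is at most
$$O(L^4q_a)+|I|(\mu_a+\iota_a)\le O(L^4q_a)+c_a|I|+6q_a .$$
This is at most $c_a|I|+B_a$ for a suitable $C_0$. ∎

## 4 Total Flow Time

This section turns IMITATE into a schedule, called FLOW. We use the teacher of Lemma 2, and take $L$ to be a large constant multiple of $\ln N$, where $N=2nmP$.

FLOW sends each job to the machine that IMITATE chooses. The jobs of class $k$ sent to machine $i$ form the *bucket* $(i,k)$. Each machine runs the oldest job of its lowest nonempty bucket, preempting when necessary. With known sizes, all multipliers are 1 and the description is complete.

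### Handling hidden sizes

A hidden size is learned only when the job completes, whereas IMITATE expects a multiplier at once. We therefore charge each job with the size deviation of an earlier job in its bucket.

Let $R_a=4B_a$. Number the jobs of bucket $a$ in order of arrival, and let $p_\ell$ and $s_\ell$ be the mean and actual sizes of the $\ell$th job on its machine. Its multiplier is
$$Y_\ell=1\quad\text{if }\ell\le R_a,\qquad Y_\ell=1+\frac{s_{\ell-R_a}-p_{\ell-R_a}}{p_\ell}\quad\text{otherwise}.$$
If job $\ell-R_a$ is still unfinished when job $\ell$ arrives, FLOW gives up and dispatches by the plan $x$ from then on.

We analyze the *idealized run*, in which $s_{\ell-R_a}$ is always made available. Each size is used only once, so $Y_\ell$ has mean 1 given all that IMITATE has seen. In all three models, $s_\ell/p_\ell$ is stochastically at most $1+X$ for an exponential $X$ of mean 1. Mean sizes within a bucket differ by a factor of at most 2. Thus $|Y_\ell|$ is stochastically at most $3+2X$, which gives (2).

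The following lemma implies that FLOW almost always agrees with the idealized run.

**Lemma 7.** *With probability at least $1-2e^{-L}$, the idealized run satisfies part 1 of Theorem 4 and, at all times and for all $a=(i,k)$:*

* *machine $i$ holds at most $2^kR_a/3$ unfinished work of class at most $k$;*
* *bucket $a$ holds fewer than $R_a$ unfinished jobs.*

*Proof.* Within a bucket of class $k$, the numbers $(s_\ell-p_\ell)/2^k$ are martingale differences with uniformly exponential tails. With high probability there are $O(n+L)$ jobs. Bernstein's inequality and a union bound give the following, except with probability $e^{-L}$. Every run of $r$ consecutive jobs in a bucket of class $k$ satisfies
$$\Big|\sum(s_\ell-p_\ell)\Big|\le2^k\cdot O\big(\sqrt{rL}+L\big).\tag{9}$$
Assume (9) and part 1 of Theorem 4. Then $R_a\ge4L^4$. By (1), also $2^{k'-k}R_{(i,k')}\le3R_{(i,k)}$ for $k'\le k$.

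The actual work sent to a bucket so far is $\sum s_\ell$, and the work reported to IMITATE is $\sum Y_\ell p_\ell$. Their difference is the sum of $s_\ell-p_\ell$ over at most the last $R_a$ jobs. So in any interval, the actual and reported work of class at most $k$ on machine $i$ differ by at most
$$\sum_{k'\le k}2^{k'}\,O\Big(\sqrt{R_{(i,k')}L}\Big)\le2^k\sum_{k'\le k}2^{(k'-k)/2}\,O\big(\sqrt{R_aL}\big)=2^k\,O\big(\sqrt{R_aL}\big).$$

Consider a maximal period during which machine $i$ holds work of class at most $k$. The machine serves such work throughout the period, apart from an initial wait of less than one step in the unit-step model. By Theorem 4, the amount that it holds never exceeds
$$2^k\big(B_a+O(\sqrt{R_aL})\big)+1\le2^kR_a/3 .$$

Suppose that bucket $a$ held at least $R_a$ unfinished jobs. Its newest $R_a-1$ jobs would be untouched, and each has mean size more than $2^{k-1}$. By (9), their work would be at least $2^k\big((R_a-1)/2-O(\sqrt{R_aL})\big)$. This exceeds $2^kR_a/3$, a contradiction. ∎

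### Bounding the cost

Theorem 4 loses an additive $O(L^4)$ on every resource. We now charge that loss to the time during which the corresponding machine is busy.

**Theorem 8.** *Suppose that jobs arrive during $[0,T]$ as Poisson processes with known rates, and that $n\ge1$. For known sizes, exponential sizes and unit steps, FLOW has expected total flow time*
$$O(\log^4N\log2P)\cdot\mathrm{FRAC}.$$
*Its ratio is therefore $O(\log^4N\log2P)$ against $\mathrm{OPT}$ and $\mathrm{OPT}^+$. For exponential sizes, its ratio against $\mathrm{OFF}$ is $O(\log^5N\log2P)$. FLOW is online, dispatches jobs on arrival, never migrates them, and runs in expected time polynomial in $n$ and the input length.*

*Proof.* The total flow time is at most the number of jobs times one plus their total size. This quantity has second moment $N^{O(1)}$. By Cauchy–Schwarz and the choice of $L$, the failure event of Lemma 7 contributes $O(1)$ to the expectation.

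Outside that event, FLOW agrees with the idealized run. For $a=(i,k)$, let $U_a$ be the total work of class at most $k$ that the idealized run sends to machine $i$. While a job waits in bucket $a$, machine $i$ is doing such work, except for less than one step after the job arrives. By Lemma 7, the total flow time is at most the number of jobs plus $\sum_aR_aU_a$.

Let $\bar U_a$ be the teacher's expected work of class at most $k$ on machine $i$. Part 2 of Theorem 4 gives $\mathrm E\,U_a\le4\bar U_a$. Outside the failure event, $R_a=O(L^4)(\bar q_a+1)$. So the expected total flow time is
$$O(n)+O(L^4)\Big(\sum_a\bar U_a+\sum_a\bar q_a\bar U_a\Big).$$
The first sum is at most $(\kappa+1)\,\mathrm E\,\Psi$.

For the second sum, let $A_a=\mathrm E\int_0^\infty Q_a$, so that $T\bar q_a\le A_a$. The definition of backlog gives $\bar U_a\le T+2^k\,\mathrm E\,Q_a(T)$. Since $Q_a$ falls at rate at most $2^{-k}$, we have $\int_0^\infty Q_a\ge2^{k-1}(\max_tQ_a)^2$. Therefore
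$$\bar q_a\bar U_a\le T\bar q_a+2^k\big(\mathrm E\max_tQ_a\big)^2\le3A_a ,$$
and the second sum is at most $3\,\mathrm E\,\Psi$. Lemmas 1 and 2 complete the proof. ∎

## 5 Conclusion

Under Poisson arrivals with known rates, knowing the future improves total flow time on unrelated machines by at most a polylogarithmic factor. We have not tried to optimize the exponent.

Three restrictions remain. First, the algorithm must know the arrival rates, and it would be interesting to handle an unknown distribution or a random order. Second, our charging argument needs unit weights, and it needs a replicating benchmark to pay for machine time. Third, the jobs are independent. Theorem 4 allows a job to load several resources at once, but it does not capture precedence constraints.

## A The Steady State

This appendix removes the dependence on the number of jobs when the system is stable. Arrivals now continue forever. The *load* $\rho$ is the minimum of $\max_i\sum_j\lambda_jx^0_{ij}p_{ij}$ over fractional assignments $x^0$ of types to machines.

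The *mean flow time* of a schedule is the expected total flow time of the jobs arriving in $[0,t]$, divided by $\lambda t$, as $t\to\infty$. We take the upper limit for our schedule and the lower limit for the benchmark.

**Theorem 9.** *Suppose that sizes are known or exponential, that the Poisson rates are known, and that $\rho<1$. Let $\tilde N=2mP/(1-\rho)$. There is an online schedule without migration whose mean flow time is $O(\log^4\tilde N\log2P)$ times that of any prescient schedule that runs each job on one machine at a time. If the benchmark also knows the exponential sizes, the ratio is $O(\log^5\tilde N\log2P)$. The expected computation per job is polynomial in $\tilde N$ and the input length.*

*Proof.* We use two standard facts about first-come first-served (FCFS) queues with i.i.d. service times $\Theta$.

* With Poisson arrivals of rate $\nu$, the mean wait is $\nu\,\mathrm E\Theta^2/(2(1-\nu\,\mathrm E\Theta))$ (Pollaczek–Khinchine).
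* With arrivals spaced $T\ge2\,\mathrm E\Theta$ apart, the mean wait is at most $\mathrm E\Theta^2/T$ [16].

Both are also upper bounds for a queue that starts empty.

If $\lambda\le1/(2P^2)$, send each job to its fastest machine and use FCFS. The mean wait is at most 1, which gives a constant ratio against $\mathrm{FRAC}$. So assume $\lambda>1/(2P^2)$. Stability gives $\lambda\le m$.

Let $\varepsilon=1-\rho$ and $\gamma=\varepsilon^2/(2P)$. Divide time into epochs of length $T=\tilde N^c$ for a large constant $c$. In each epoch, run FLOW afresh on that epoch's jobs, using a $1-\gamma$ share of each machine. Jobs left at the end of the epoch stay on their machines and are served FCFS by the remaining share $\gamma$. Here $L=O(\log\tilde N)$.

*The cost of the reserved share.* Let $\mathrm{FRAC}$ and $\mathrm{FRAC}'$ be the fractional optima of one epoch at speeds 1 and $1-\gamma$. Split every job according to an optimal $x^0$, and serve the pieces FCFS at speed $1-\varepsilon/2$. Each machine then has utilization at most $1-\varepsilon/2$. So this static fractional schedule costs $O(P/\varepsilon)$ per job.

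Mix the static schedule, with weight $\varepsilon/P$, into an optimal fractional schedule. The mixture uses at most a $1-\gamma$ share of each machine. Hence
$$\mathrm{FRAC}'\le2\,\mathrm{FRAC}+O(n)=O(\mathrm{FRAC}).$$
The static schedule also shows that $\mathrm{FRAC}=O(nP/\varepsilon)$. By Lemma 2, $\sum_a\bar q_a=O(\lambda P/\varepsilon)=O(\tilde N)$.

*The leftover jobs.* On the event of Lemma 7, an epoch leaves at most $\sum_aR_a=O(L^4\tilde N)$ jobs. At speed $\gamma$, they need total time $\Theta=O(L^4\tilde N^3)$. The failure event adds only $O(1)$ to the second moments of both quantities, by the choice of $L$.

The leftovers of different epochs are i.i.d. By the second fact, they add $O(L^{12}\tilde N^7)$ expected flow time per epoch. For large $c$ this is $O(n)$, since $n\ge\tilde N^{c-2}$.

By Theorem 8, each epoch therefore costs $O(\log^4\tilde N\log2P)\cdot\mathrm{FRAC}$. Any benchmark schedule, restricted to the jobs of one epoch, is a schedule for those jobs. Lemma 1 completes the proof. ∎

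Against a benchmark that knows the sizes, some dependence on $\log\frac1{1-\rho}$ is necessary. Consider one machine and exponential jobs of mean 1. Every schedule that does not know the sizes has mean flow time at least $1/(1-\rho)$. Serving the shortest remaining job first is better by a factor of $\Theta(\log\frac e{1-\rho})$ [5].

## B Maximum Flow Time

A different teacher gives a bound for maximum flow time. Let $\mathrm{OPT}_\infty$ be the expected maximum flow time of an optimal offline schedule without migration.

**Theorem 10.** *For known sizes and Poisson arrivals with known rates on $[0,T]$, with $n\ge1$, there is an online schedule with expected maximum flow time $O(\log^4N)\cdot\mathrm{OPT}_\infty$.*

*Proof.* Call a set of jobs *$F$-feasible* if it has a fractional assignment that uses only pairs with $p_{ij}\le F$ and keeps the backlog of work on each machine at most $F$. This condition is a linear program. It holds whenever the offline optimum is at most $F$, and it passes to subsets.

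By sampling, estimate within $1/8$ the probability that the whole input is $F$-feasible, for $F=1,2,4,\dots$. Choose the first $F$ whose estimate is at least $1/2$. Except with probability $e^{-L}$, the true probability is then at least $3/8$, and $F=O(\mathrm{OPT}_\infty)$ by Markov's inequality. Here we use $\mathrm{OPT}_\infty\ge1-1/e$.

Call a job *large* if its size exceeds $F$ on every machine, and send each large job to its fastest machine. There are no large jobs with probability at least $3/8$. Considering the event that exactly one arrives shows that their expected total size is at most $\frac83\mathrm{OPT}_\infty$.

Scan the other jobs in order of arrival, and close a segment as soon as it stops being $F$-feasible. Each segment has an assignment with backlog at most $2F$. Each new segment is never closed with conditional probability at least $3/8$, so the expected number of segments is at most $8/3$. Backlog is subadditive. Hence the teacher that minimizes the maximum backlog, using only pairs with $p_{ij}\le F$, has expected maximum backlog at most $6F$.

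Apply Theorem 4 with one resource per machine, $c_i=1/F$ and $v_{ij}=(p_{ij}/F)\,e_i$. Give large jobs the zero load vector. Then $\bar q_i\le6$ for all $i$. With FCFS on each machine, every flow time is at most $O(L^4F)$ plus the total size of the large jobs. As in Theorem 8, the failure events contribute $O(1)$ when $L$ is a large multiple of $\ln N$. ∎

## C Proofs

**Proof of Lemma 1.** Every job costs at least 1 in a fractional schedule, so $\mathrm{FRAC}\ge n$.

Fix a prescient schedule of finite cost and condition on the arrivals. For known or exponential sizes, let $f_{iJ}(t)$ be the expected share of machine $i$ given to $J$ at time $t$, divided by $p_{iJ}$. With known sizes, $\sum_if_{iJ}$ is the expected rate of progress of $J$, all of which occurs before $J$ completes. With exponential sizes, it is the density of the completion time of $J$.

For unit steps, credit each completion to one of the machines that succeeded. During a step, let $f_{iJ}$ be the probability that $J$ completes in that step and $i$ is credited. This is at most $1/p_{iJ}$ times the probability that $i$ runs $J$ in the step.

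In each case $f$ is a fractional schedule. The terms $t-r_J$ cost at most the expected flow time, and the terms $p_{iJ}$ cost at most the expected machine time. Thus $\mathrm{FRAC}\le\mathrm{OPT}^+$.

Now take an optimal schedule that knows the exponential sizes, with flow times $F_J$. Define $f$ from expected shares as above. Then $\sum_i\int f_{iJ}=\mathrm EX_J=1$, and the cost of $f$ is at most $\mathrm E\sum_J(X_J+1)F_J$. By optimality, $\sum_JF_J$ is at most the number of jobs times $P\sum_JX_J$. For a large constant $C$, the event $\max_JX_J>C\ln N$ therefore contributes $O(1)$, by Cauchy–Schwarz. The rest contributes $O(\log N)\cdot\mathrm{OFF}$. Since $\mathrm{OFF}\ge n\ge1$, the claim follows. ∎

**Proof of Lemma 3.** Suppose that each job carries a variable $Z$ with $\mathrm Ee^Z$ bounded. By the exponential formula for marked point processes,
$$\exp\Big(\sum_{\text{jobs arriving by }t}Z-\int_0^t\sum_{j,i}\lambda_j\pi_{ij}\,\mathrm E\big[e^Z-1\mid\text{past},j,i\big]\,ds\Big)$$
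is a nonnegative local martingale, and hence a supermartingale.

Take $Z=\vartheta Y\phi$ with $|\vartheta|\beta\le1/8$. We have $e^Z-1-Z\le Z^2e^{|Z|}/2$ and $Y^2e^{|Y|/8}=O(e^{|Y|/4})$. So (2) gives
$$\mathrm E[e^Z-1]\le\vartheta\phi+O(\vartheta^2\phi^2).$$
Let $\Delta$ be the difference that the lemma bounds. Optional stopping gives $\mathrm E\,e^{\vartheta\Delta}\le e^{O(\vartheta^2V)}$. Markov's inequality with $\vartheta=\pm\min\{\sqrt{L/V},\,1/(8\beta)\}$ proves the first claim.

For the second claim, take $Z=|Y|/4$ on the given interval and $Z=0$ elsewhere. Then $\mathrm E\exp(\sum|Y|/4)\le e^9$, and Markov's inequality applies again. ∎
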